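# Piecewise Smooth Outlier-Rejecting Losses Have Logarithmic Minimax Rates in Kernel Regression under Polynomial Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel regression with a robust loss whose robustification parameter is fixed, from samples whose α-mixing coefficients decay polynomially. Suppose that the loss is constant beyond a rejection point and piecewise smooth, and that its first discontinuous derivative has order $a-1\ge1$. Tukey's biweight has $a=4$. Suppose also that the outputs are bounded, with bounded conditional density. Under a source condition of order $r\ge1/2$ and a capacity condition of order $s$, the minimax excess robust risk from $m$ observations, in the worst case over kernels, is

$$(\log m)^{-\gamma+o(1)},\qquad \gamma=2a+\frac{a(2r-1)+2(1-s)}{s}.$$

The exponent is the same for every polynomial mixing rate. Convex losses and ϕ-mixing samples, in contrast, give polynomial rates. For each of the Cauchy, correntropy and Tukey losses, we also construct a model with heteroscedastic Gaussian noise in which the global minimizer of the regularized robust risk converges at best logarithmically, for every regularization parameter. Least squares converges polynomially on the same data.

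## 1. Introduction

Robust regression replaces the squared residual by a loss

$$V(z)=G(z^2/h^2),\tag{1}$$

where $G$ is a windowing function and $h$ is the robustification parameter. The Huber and Fair losses are convex and limit the influence of a large residual. The Cauchy and correntropy losses are redescending, so that this influence tends to zero. The following losses equal $1$ for $|z|>h$ and thus reject large residuals entirely. For $|z|\le h$ they are:

- Truncated square loss: $V(z)=z^2/h^2$;
- Andrews loss: $V(z)=\frac12(1-\cos(\pi z/h))$;
- Tukey loss: $V(z)=1-(1-z^2/h^2)^3$.

Our starting point is [1], which studies a distributed kernel algorithm with a loss of the form (1) and gives parallel error bounds for α-mixing and ϕ-mixing samples. The loss is treated there as a perturbation of least squares, and $h$ grows like a power of the sample size. For the recommended $h$, every residual is eventually much smaller than $h$, so none is rejected. The authors identify the nonlinear derivative of the loss as the main technical obstacle. This leaves open whether a loss that actually rejects outliers can be learned from strongly mixing data at a polynomial rate.

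Earlier work does not decide this question. Under α-mixing, the results of [2,3] use the square loss or convexity. Those of [4,5] use exponential-type mixing rates, and the uniform bounds in [6] rely on covering numbers. General empirical process bounds are available under the stronger β-mixing condition [7]. We know of no earlier minimax rate for a fixed rejecting loss over kernel classes under polynomial α-mixing.

The aim of this paper is to show that the obstacle is statistical and to measure it. For piecewise smooth rejecting losses, and bounded outputs with bounded conditional density, no algorithm has a polynomial worst-case rate. We determine the exact power of $\log m$ that replaces it (Theorems 1 and 2). For smooth redescending losses, we show that the base algorithm of [1], with $h$ fixed, can lose its polynomial rate in a conditionally Gaussian model (Theorem 3).

The main tool for the upper bound is an iterated conditioning argument. It shows that the empirical measure has nearly the same robust risks as a probability measure whose moments are far more accurate than the empirical moments. A single step is a martingale approximation in the spirit of Gordin [8], combined with the covariance inequality of [9] and the Gaussian smoothing used in PAC-Bayesian margin bounds [10]. The lifting of a nonlinear link to tensor features comes from [11], and the use of sandwiching functions with approximate moment matching is familiar from [12]. The lower bound uses parities, the classical hard instance of [13]. Its sampling process is a linear-algebraic variant of the move-to-front stack [14], with a permutation structure close to the Mallows model [15].

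## 2. Main Results

### 2.1. Preliminaries and Problem Setup

Let $z_t=(x_t,y_t)$, $t\ge1$, be a strictly stationary sequence with marginal law $\rho$, and let $D=\{z_t\}_{t=1}^m$.

**Definition 1.** For σ-fields $\mathcal A$ and $\mathcal B$, put

$$\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \phi(\mathcal A,\mathcal B)=\sup|P(B\mid A)-P(B)|,$$

where $A\in\mathcal A$, $P(A)>0$ and $B\in\mathcal B$. The coefficients $\alpha_\ell$ and $\phi_\ell$ are the suprema over $t$ of these quantities for $\mathcal A=\sigma(z_i:i\le t)$ and $\mathcal B=\sigma(z_i:i\ge t+\ell)$.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$. Its reproducing kernel Hilbert space is $H_K$, and $K_x=K(x,\cdot)$. Define

$$L_K=\int K_x\otimes K_x\,d\rho_X,\qquad L_{K,D}=\frac1m\sum_{t=1}^mK_{x_t}\otimes K_{x_t},$$

$$\mathcal E(f)=\int V(y-f(x))\,d\rho,\qquad \mathcal E_D(f)=\frac1m\sum_{t=1}^mV(y_t-f(x_t)).$$

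The norm of $L^2_{\rho_X}$ is denoted by $\|\cdot\|_\rho$.

**Definition 2.** For an integer $a\ge2$, the function $V=1-W$ is a *rejecting loss of order $a$* if:

- $W:\mathbb R\to[0,1]$ is even and vanishes outside $[-h,h]$;
- $W\in C^{a-2}(\mathbb R)$, and $W$ is $C^a$ on each of finitely many closed intervals covering $\mathbb R$;
- $W^{(a-1)}$ has at least one jump.

For $r\ge1/2$, put

$$\mathcal F_r=\{L_K^{r-1/2}g:\|g\|_K\le1\},\qquad \mathcal F_{r,D}=\{L_{K,D}^{r-1/2}g:\|g\|_K\le1\}.$$

Both sets lie in the unit ball of $H_K$ and equal it when $r=1/2$. We consider the estimators

$$\hat f_D\in\arg\min_{f\in\mathcal F_{r,D}}\mathcal E_D(f),\tag{2}$$

$$f_{D,\lambda}\in\arg\min_{f\in H_K}\big\{\mathcal E_D(f)+\lambda\|f\|_K^2\big\}.\tag{3}$$

Up to a rescaling of $\lambda$, (3) is the base algorithm of [1].

### 2.2. Learning Rates

Fix $0<s\le1$, $r\ge1/2$, $j>0$, $M\ge h+2$, and constants $C_0,p_{\max},c_\alpha\ge1$.

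**Assumption 1.** For all $\lambda>0$, $\mathcal N(\lambda):=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)\le C_0\lambda^{-s}$.

**Assumption 2.** Some minimizer $f^*$ of $\mathcal E$ over all measurable functions belongs to $\mathcal F_r$.

**Assumption 3.** The conditional law of $y$ given $x$ is supported on $[-M,M]$ and has density at most $p_{\max}$.

The first two are the usual capacity and source conditions. Since $h$ is fixed, the source condition is placed on the target of the robust loss, which need not be the conditional mean. Set

$$\gamma=2a+\frac{a(2r-1)+2(1-s)}s.\tag{4}$$

The positive constants $c$ and $C$ may change from line to line. They depend only on the loss and the fixed parameters.

**Theorem 1.** *Let $V$ be a rejecting loss of order $a$. Under Assumptions 1 and 3, if $\alpha_\ell\le c_\alpha\ell^{-j}$ for all $\ell$, then for $m\ge3$,*

$$E\sup_{f\in\mathcal F_r}|\mathcal E_D(f)-\mathcal E(f)|\le C\Big(\frac{\sqrt{\log\log m}}{\log m}\Big)^{\gamma}.\tag{5}$$

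*If Assumption 2 also holds, then $E[\mathcal E(\hat f_D)-\mathcal E(f^*)]$ satisfies a bound of the same form.*

**Theorem 2.** *Let $V$ be a rejecting loss of order $a$. For every sufficiently large $m$, there are a dimension $d\le C\log^2m$ and a finite family of stationary sequences with the following properties. Each sequence has $\alpha_\ell\le\ell^{-j}$ and satisfies Assumptions 1–3 for the linear kernel on the unit ball of $\mathbb R^d$. For every estimator $\tilde f$, possibly randomized and not necessarily in $H_K$, some member of the family has*

$$E[\mathcal E(\tilde f)-\mathcal E(f^*)]\ge c(\log m)^{-\gamma}.\tag{6}$$

Define $\mathcal R_m=\sup_{K}\inf_{\tilde f}\sup E[\mathcal E(\tilde f)-\mathcal E(f^*)]$. The inner supremum is over stationary sequences satisfying Assumptions 1–3 and $\alpha_\ell\le c_\alpha\ell^{-j}$. The two theorems give the following result.

**Corollary 1.** *For a rejecting loss of order $a$, every $j>0$ and all large $m$,*

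$$c(\log m)^{-\gamma}\le\mathcal R_m\le C(\log m)^{-\gamma}(\log\log m)^{\gamma/2}.$$

**Remark 1.** The slow rate requires both nonconvexity and α-mixing. If $\phi_\ell=O(\ell^{-j})$, minimizing $\mathcal E_D$ over the unit ball gives excess risk $O(m^{-j/(2j+1)})$ by Lemma 2 below.

Suppose instead that $V$ is convex, differentiable and Lipschitz, and let $f_\lambda$ minimize $\mathcal E+\lambda\|\cdot\|_K^2$. The standard stability argument, as in [3], gives

$$2\lambda\|f_{D,\lambda}-f_\lambda\|_K\le\|\nabla\mathcal E_D(f_\lambda)-\nabla\mathcal E(f_\lambda)\|_K.\tag{7}$$

Under α-mixing with $j>1$, the right side has mean $O(m^{-1/2})$ by Lemma 1. Since $\mathcal E(f_\lambda)\le\mathcal E(f^*)+\lambda$, the choice $\lambda=m^{-1/4}$ gives excess risk $O(m^{-1/4})$.

**Remark 2.** The bound (6) applies to every distributed scheme, whatever the partition and the amount of communication. Conversely, for fixed $\epsilon>0$, one machine holding $m^\epsilon$ consecutive observations already attains the rate in (5).

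The next theorem concerns the $L^2$ error in the usual regression model. It applies to nonconstant even losses $V\in C^2(\mathbb R)$ that are nondecreasing on $[0,\infty)$ and satisfy

$$|V''(z)|\le\frac C{1+z^2},\qquad\lim_{z\to\infty}V'(z)=0.\tag{8}$$

The Cauchy, correntropy and Tukey losses qualify for every fixed $h$.

**Theorem 3.** *Let $V$ be such a loss and let $q\ge4$. There are a Mercer kernel and a law $\rho$ of the form $y=f^*(x)+\varepsilon$ with the following properties. Assumption 1 holds with $C_0=3$, and $L_Kf^*=f^*/2$. Given $x$, the noise is centered Gaussian with a variance that is unbounded in $x$, and $E|\varepsilon|^q<\infty$. Moreover:*

*(a) There is a stationary sequence with marginal $\rho$ and $\alpha_\ell\le\ell^{-j}$ for which, with probability tending to one, the global minimizers in (3) satisfy*

$$\inf_{\lambda>0}\|f_{D,\lambda}-f^*\|_\rho\ge(\log m)^{-C}.$$

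*(b) On the same sequence, regularized least squares with a suitable $\lambda$ has error $O_P(m^{-c})$.*

*(c) On every stationary sequence with marginal $\rho$ and $\phi_\ell=O(\ell^{-j})$, algorithm (3) with a suitable $\lambda$ has error $O_P(m^{-c})$.*

## 3. Proofs

We write $\mu\Phi=\int\Phi\,d\mu$ and $W_f(z)=W(y-f(x))$.

### 3.1. Iterated Conditioning

We begin with two standard facts.

**Lemma 1** ([9]). *Let $\xi$ and $\eta$ take values in a separable Hilbert space and be measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. For $2<u\le\infty$,*

$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le15\,\alpha(\mathcal A,\mathcal B)^{1-2/u}\|\xi\|_u\|\eta\|_u.$$

**Lemma 2.** *If $V$ is Lipschitz and $\phi_\ell\le C\ell^{-j}$, then*

$$E\sup_{\|f\|_K\le R}|(\mathcal E_D-\mathcal E)(f)-(\mathcal E_D-\mathcal E)(0)|\le CRm^{-j/(2j+1)}.$$

**Proof.** Split the indices into residue classes modulo $\ell$. By Berbee's coupling [16], each class can be coupled with an i.i.d. sequence so that each term differs with probability at most $\phi_\ell$. The functions $V(y-f(x))-V(y)$ are bounded by $CR$. Symmetrization and contraction therefore give the bound $CR(\sqrt{\ell/m}+\phi_\ell)$. Take $\ell=\lceil m^{1/(2j+1)}\rceil$. □

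For a signed measure $\mu$, put $\|\mu\|_W=\sup_{\|f\|_K\le1}|\mu W_f|$.

**Lemma 3.** *Let $Q_1,\dots,Q_b$ be random probability measures adapted to a filtration $(\mathcal G_i)$. Then*

$$E\Big\|\frac1b\sum_{i=1}^b\big(Q_i-E[Q_i\mid\mathcal G_{i-1}]\big)\Big\|_W\le Cb^{-1/4}.$$

**Proof.** Let $Z(f)$ be the integral of $W_f$ against this signed measure. Since $0\le W\le1$, the Azuma–Hoeffding bound gives $Ee^{\theta Z(f)}\le e^{\theta^2/(8b)}$ for all real $\theta$.

By continuity and monotone convergence, it suffices to treat the unit ball of a finite-dimensional subspace of $H_K$. On this subspace let $\pi_f=N(f,\sigma^2I)$. For every $x$ we have $\int|g(x)-f(x)|\,d\pi_f(g)\le\sigma$. As $W$ is Lipschitz,

$$\Big|Z(f)-\int Z\,d\pi_f\Big|\le C\sigma.$$

The relative entropy of $\pi_f$ with respect to $\pi_0$ is at most $1/(2\sigma^2)$. The entropy inequality then gives, for $\theta>0$ and all $f$ in the ball,

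$$\theta\Big|\int Z\,d\pi_f\Big|\le\frac1{2\sigma^2}+\log\int2\cosh(\theta Z)\,d\pi_0.$$

By Jensen's inequality, the last term has mean at most $\log2+\theta^2/(8b)$. Take $\sigma=b^{-1/4}$ and $\theta=b^{3/4}$. □

In the next proposition, the errors in $\|\cdot\|_W$ add across scales, while the gains in Hilbert norm multiply.

**Proposition 1.** *Let $z_1,\dots,z_{b^L}$ have common law $\rho$ and empirical measure $\hat\rho$. Let $0<\delta\le1$, and suppose that the α-coefficient between each initial segment and the remaining variables is at most $\delta^4/15$. Let $\Phi$ be a measurable map into the unit ball of a separable Hilbert space. Then there is a random probability measure $Q$ such that*

$$E\|\hat\rho-Q\|_W\le CL(b^{-1/4}+\delta^2),\qquad\|(Q-\rho)\Phi\|\le2(2\delta)^L\quad\text{a.s.}$$

**Proof.** Arrange the indices in a $b$-ary tree of consecutive blocks. Let $\hat\rho_I$ be the empirical measure of the block $I$, and put $\Gamma_l=2(2\delta)^l$. For each block of length $b^l$, we construct a random probability measure $Q_I$, depending only on $(z_t)_{t\in I}$, such that

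$$EQ_I=\rho,\qquad\|(Q_I-\rho)\Phi\|\le\Gamma_l,\qquad E\|\hat\rho_I-Q_I\|_W\le l(Cb^{-1/4}+2\delta^2).\tag{9}$$

Here $C$ is the constant of Lemma 3. For $l=0$, take the point mass at the observation.

Suppose that $I$ has children $I_1,\dots,I_b$ of length $b^l$. Let $\mathcal G_i$ be generated by the observations in $I_1\cup\dots\cup I_i$, with $\mathcal G_0$ trivial. Put

$$R=\frac1b\sum_{i=1}^bE[Q_{I_i}\mid\mathcal G_{i-1}],\qquad\xi_i=(Q_{I_i}-\rho)\Phi,\qquad\eta_i=E[\xi_i\mid\mathcal G_{i-1}].$$

The vector $\xi_i$ is centered and depends only on the block $I_i$. By Lemma 1,

$$E\|\eta_i\|^2=E\langle\eta_i,\xi_i\rangle\le\delta^4\Gamma_l^2.$$

Hence $\zeta=(R-\rho)\Phi=b^{-1}\sum_i\eta_i$ satisfies $E\|\zeta\|^2\le\delta^4\Gamma_l^2$. The event $A=\{\|\zeta\|>\delta\Gamma_l\}$ thus has probability $p\le\delta^2$. We remove it without changing the mean, by setting

$$Q_I=(1-p)R+E[R\mathbf 1_A]\ \text{ on }A^c,\qquad Q_I=\rho\ \text{ on }A.$$

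This is a probability measure, and $EQ_I=(1-p)ER+p\rho=\rho$. On $A^c$,

$$\|(Q_I-\rho)\Phi\|\le\delta\Gamma_l+E\|\zeta\|\le2\delta\Gamma_l=\Gamma_{l+1}.$$

Moreover, $\|Q_I-R\|_W$ is at most $p$ on $A^c$ and at most $1$ on $A$, so its mean is at most $2\delta^2$. Lemma 3 bounds the mean distance from $R$ to $b^{-1}\sum_iQ_{I_i}$. The triangle inequality now gives (9) at level $l+1$. □

### 3.2. Error Decomposition

Ganelius's theorem [17] states the following. Suppose that a periodic function has an absolutely continuous derivative of order $a-2$, and that its derivative of order $a-1$ has bounded variation. Then the function lies between two trigonometric polynomials of degree at most $n$ whose $L^1$ distance is $O(n^{-a})$.

Apply this to the periodic extension of $W$ from $[-M-1,M+1]$. For each $n\ge1$, we obtain trigonometric polynomials $T_n^\pm$ with $T_n^-\le W\le T_n^+$ on this interval and

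$$\int_{-M-1}^{M+1}(T_n^+-T_n^-)\le Cn^{-a},\qquad\|(T_n^\pm)^{(l)}\|_\infty\le C(\pi n)^l\quad(l\ge0).\tag{10}$$

For the second bound, note that the Fourier coefficients of $W$ are absolutely summable. The $2n+1$ coefficients of $T_n^\pm$ differ from them by $O(n^{-a})$, so their absolute sum is bounded uniformly in $n$.

**Proposition 2.** *Under Assumptions 1 and 3, for every $d\ge1$ there is a measurable map $\Phi$ into the unit ball of a separable Hilbert space such that every probability measure $Q$ on $\mathcal X\times[-M,M]$ satisfies*

$$\sup_{f\in\mathcal F_r}|(Q-\rho)W_f|\le Cd^{-\gamma/2}+e^{Cd}\|(Q-\rho)\Phi\|.$$

**Proof.** Put $\lambda=d^{-1/s}$ and $|f|_\lambda=\|(L_K+\lambda I)^{1/2}f\|_K$. The eigenvalues $\mu_i$ of $L_K$ satisfy

$$\#\{i:\mu_i>t\}\le2\mathcal N(t)\le2C_0t^{-s}.$$

*Step 1: a net.* For $f\in\mathcal F_r$, the component with $\mu_i\le\lambda$ has $|\cdot|_\lambda$-norm at most $\sqrt2\lambda^r$. The other component lies in an ellipsoid whose semiaxes, in this norm, are between $\sqrt2\lambda^r$ and $\sqrt2\mu_i^r$. A volume comparison covers the ellipsoid by at most $\prod_{\mu_i>\lambda}3(\mu_i/\lambda)^r$ balls of radius $\sqrt2\lambda^r$. Also,

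$$\sum_{\mu_i>\lambda}\log\frac{\mu_i}\lambda\le\int_\lambda^\infty2C_0t^{-s-1}dt=\frac{2C_0d}s.$$

Thus there is a set $\mathcal F_0$ of at most $e^{Cd}$ functions such that each $f\in\mathcal F_r$ has $|f-f_0|_\lambda\le2\lambda^r$ for some $f_0\in\mathcal F_0$.

Define $\psi(x)=4\lambda^r(L_K+\lambda I)^{-1/2}K_x$. Then

$$y-f(x)=y-f_0(x)+\langle w,\psi(x)\rangle_K$$

for some $w$, depending only on $f$, with $\|w\|_K\le1/2$. We have $\|\psi(x)\|_K\le4\lambda^{r-1/2}\le4$ and $\int\|\psi\|_K^2\,d\rho_X=16\lambda^{2r}\mathcal N(\lambda)$. Since $a\ge2$,

$$d^{-a}\int\|\psi\|_K^a\,d\rho_X\le Cd^{-a}\lambda^{a(r-1/2)+1-s}=Cd^{-\gamma/2}.\tag{11}$$

*Step 2: a sandwich whose degree depends on the input.* Set

$$n(x)=\Big\lceil\frac d{\|\psi(x)\|_K+d^{-\gamma}}\Big\rceil,\qquad T_f^\pm(z)=T^\pm_{n(x)}(y-f(x)).$$

As $|y-f(x)|\le M+1$, we have $T_f^-\le W_f\le T_f^+$. Assumption 3, (10) and (11) give

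$$\rho(T_f^+-T_f^-)\le C\int n(x)^{-a}d\rho_X\le Cd^{-\gamma/2}.$$

Because $Q$ is a positive measure, it follows that

$$|(Q-\rho)W_f|\le Cd^{-\gamma/2}+\max_\pm|(Q-\rho)T_f^\pm|.\tag{12}$$

*Step 3: linearization.* By Taylor's formula, $T_f^\pm(z)$ is the inner product, in $\bigoplus_{l\ge0}H_K^{\otimes l}$, of $\bigoplus_lw^{\otimes l}$ with

$$\Phi_{f_0,\pm}(z)=\bigoplus_{l\ge0}\frac{(T^\pm_{n(x)})^{(l)}(y-f_0(x))}{l!}\,\psi(x)^{\otimes l}.$$

The first vector has norm at most $2$. Since $n(x)\|\psi(x)\|_K\le5d$, the second has norm at most $Ce^{5\pi d}$ by (10). The direct sum of $\Phi_{f_0,\pm}$ over $f_0\in\mathcal F_0$ and both signs is therefore bounded by $e^{Cd}$. Divide it by this bound to obtain $\Phi$, and apply (12). □

### 3.3. A Strongly Mixing Sequence of Low Rank

**Proposition 3.** *For every $m\ge2$ there is an integer $N(m)\le C\log^2m$, with $C$ depending only on $j$, that has the following property. For every $n\ge1$, there are a stationary sequence $(u_t)$ with uniform marginal on $\mathbb F_2^n$ and i.i.d. uniform vectors $g_1,\dots,g_{N(m)}\in\mathbb F_2^n$ such that $\alpha_\ell\le m^{-1}\ell^{-j}$ for all $\ell$, and*

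$$P\big(u_1,\dots,u_m\in\operatorname{span}(g_1,\dots,g_{N(m)})\big)\ge1-2/m.$$

**Proof.** *Step 1: construction.* Let $\nu$ be a positive integer, chosen in Step 4. Start from an infinite stack $S_0=(g_1,g_2,\dots)$ of i.i.d. uniform vectors, with $g_1$ on top. At time $t\ge1$, do the following, using fresh randomness.

1. With probability $m^{-2}$, replace the stack by an independent copy of $S_0$.
2. Draw a depth $\kappa_t=5\nu+G_t$, where $G_t$ is geometric on $\{1,2,\dots\}$ with parameter $1/(24\nu)$.
3. Remove the entry at depth $\kappa_t$ and add to it a uniformly random linear combination of the entries above it. Call the result $u_t$ and put it on top.

Given its coefficients, the third operation is an invertible linear map. It therefore preserves the law of the stack. The stacks form a stationary Markov chain, and $u_t$ is uniform.

Put $N(m)=5\nu+\lceil48\nu\log m\rceil$, so that $P(\kappa_t>N(m))\le m^{-2}$. With probability at least $1-2/m$, the first $m$ steps contain no replacement and no depth exceeding $N(m)$. This gives the assertion about the span.

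By stationarity and the Markov property, it remains to bound $\operatorname{Cov}(F,H)$, where $F$ is a function of $S_0$, $H$ is a function of $(u_t)_{t\ge\ell}$, and both take values in $[0,1]$.

*Step 2: innovations.* Ignore replacements for the moment. Call a step an *innovation* if it removes an entry that has never been moved. Let the $k$-th innovation remove $g_{i_k}$. The indices $i_k$ depend only on the depths.

Just before the $k$-th innovation, the moved entries occupy the top $k-1$ positions. Hence $i_k$ is the $O_k$-th smallest index outside $\{i_1,\dots,i_{k-1}\}$, where $O_k$ is the depth minus $k-1$. The $O_k$ are independent. By the lack of memory of the geometric law,

$$O_k\overset d=(5\nu-k+1)_++G_1.\tag{13}$$

Let $\tau$ be the time of the first replacement. Let $\mathcal C$ be generated by $\tau$, all depths, all randomness used from time $\tau$ onward, and the coefficients of all steps that are not innovations. Since $\mathcal C$ is independent of $S_0$,

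$$\operatorname{Cov}(F,H)=E\operatorname{Cov}(F,H\mid\mathcal C).$$

The conditional covariance vanishes when $\tau\le\ell$. Until Step 4, all probabilities are conditional on $\mathcal C$.

Run the same moves on a formal stack $(e_1,e_2,\dots)$ of basis vectors over $\mathbb F_2$. Put $E_i=\operatorname{span}(e_1,\dots,e_i)$, and let $\Lambda$ be the linear map with $\Lambda e_i=g_i$. Let $b_1,\dots,b_T$, where $T<\tau$, be the formal outputs of the innovations before time $\tau$. Put $U_k=\operatorname{span}(b_1,\dots,b_k)$. Every formal output before time $\tau$ is a fixed combination of the $b_k$. Thus $H$ is a fixed function of $(\Lambda b_1,\dots,\Lambda b_T)$.

Before the $k$-th innovation, the moved entries form a basis of $U_{k-1}$. Each removed vector $e_{i_l}$ lies in $U_l+E_{i_l-1}$. Induction on the index then shows that the entries above $e_{i_k}$ span $E_{i_k-1}+U_{k-1}$. So, given its predecessors, $b_k$ is uniform on $e_{i_k}+E_{i_k-1}+U_{k-1}$. We may therefore represent the joint law as

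$$b_k=b_k'+\sum_{l<k}\zeta_{lk}b_l',$$

where $b_k'$ is uniform on $E_{i_k}\setminus E_{i_k-1}$, the $\zeta_{lk}$ are fair bits, and all these variables are independent.

The leading indices $i_k$ are distinct. Hence the map $B\xi=\sum_k\xi_kb_k$ is injective, and

$$\dim(U_k\cap E_i)=J(k,i):=\#\{l\le k:i_l\le i\}.$$

If the last nonzero coordinate of $\xi$ is the $k$-th, then $B\xi$ is uniform on $U_k\setminus U_{k-1}$ given $(b_l')$. Consequently,

$$P(B\xi\in E_i)\le(2^{J(k,i)}-1)2^{1-k}.\tag{14}$$

The law of $(b_l')$ is invariant under the linear automorphisms that preserve every $E_i$. These act transitively on $E_i\setminus E_{i-1}$. So, for $\eta\in E_i\setminus E_{i-1}$,

$$P(\eta\in U_k)\le(2^{J(k,i)}-1)2^{1-i}.\tag{15}$$

*Step 3: Fourier expansion.* For an $n$-tuple $\boldsymbol\eta=(\eta^1,\dots,\eta^n)$ of formal vectors, put

$$\chi_{\boldsymbol\eta}=\prod_{p=1}^n(-1)^{(\Lambda\eta^p)_p}.$$

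These characters form an orthonormal basis of the square-integrable functions of $S_0$. Expand $F$ in this basis, and expand $H$ as a function on $(\mathbb F_2^n)^T$. This gives

$$F=\sum_{\boldsymbol\eta}\hat F(\boldsymbol\eta)\chi_{\boldsymbol\eta},\qquad H=\sum_{\boldsymbol\xi\in(\mathbb F_2^T)^n}\hat H(\boldsymbol\xi)\chi_{B\boldsymbol\xi},$$

where $B$ acts on each component and both coefficient sequences have $\ell^2$-norm at most one. Since $B$ is injective and independent of $S_0$,

$$\operatorname{Cov}(F,H\mid\mathcal C)=\sum_{\boldsymbol\xi\ne0,\ \boldsymbol\eta\ne0}\hat H(\boldsymbol\xi)\hat F(\boldsymbol\eta)P(B\boldsymbol\xi=\boldsymbol\eta).$$

Define the level of a tuple as the largest index occurring in any of its components. Consider the block of the matrix $P(B\boldsymbol\xi=\boldsymbol\eta)$ in which $\boldsymbol\xi$ has level $k$ and $\boldsymbol\eta$ has level $i$. Applied to a component attaining the level, (14) bounds the row sums of this block. In the same way, (15) and the injectivity of $B$ bound its column sums. By the Schur test, the norm of the block is at most the geometric mean of the two bounds. With $\Delta(k,i)=k+i-2J(k,i)$, we obtain

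$$|\operatorname{Cov}(F,H\mid\mathcal C)|\le2\cdot\mathbf 1_{\{\tau>\ell\}}\sum_{k<\tau}\sum_{i\ge1}\mathbf 1_{\{J(k,i)\ge1\}}2^{-\Delta(k,i)/2}.\tag{16}$$

*Step 4: averaging over the depths.* Fix $k$ and $i$. We have $\Delta=(k-J)+(i-J)\ge|k-i|$. We claim that

$$P(J\ge1,\ \Delta\le\nu)\le2^{-\nu}.$$

Suppose that $\Delta\le\nu$. If $k\le2\nu$, then $i\le3\nu$. By (13), $i_l\ge O_l>3\nu$ for all $l\le k$, so $J=0$.

If $k>2\nu$, then at least $\nu$ of the indices $l\in(k-2\nu,k]$ have $i_l\le i$. Each of them satisfies

$$O_l\le i-J(l-1,i)\le i-J(k,i)+2\nu\le3\nu.$$

The $O_l$ are independent, and $P(O_l\le3\nu)\le1/8$. The event therefore has probability at most $\binom{2\nu}\nu8^{-\nu}\le2^{-\nu}$, which proves the claim.

It follows that $E[\mathbf 1_{\{J\ge1\}}2^{-\Delta/2}]\le2^{1-\nu/4}2^{-|k-i|/4}$. The time $\tau$ is geometric with mean $m^2$ and is independent of the depths. Hence (16) gives

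$$\alpha_\ell\le C2^{-\nu/4}E[\tau\mathbf 1_{\{\tau>\ell\}}]\le C2^{-\nu/4}\ell^{-j}E\tau^{j+1}\le C2^{-\nu/4}m^{2j+2}\ell^{-j}.$$

Take $\nu=\lceil C'\log m\rceil$ with $C'$ large enough in terms of $j$. □

We will also use the fact that, for countably many independent sequences, the α-coefficients of the joint sequence are at most the sums of the individual ones [18, Theorem 5.1].

### 3.4. Proofs of the Main Results

**Proof of Theorem 1.** We may assume that $m$ is large. Put

$$\ell=\lfloor\sqrt m\rfloor,\quad b=\lceil(\log m)^{4\gamma+4}\rceil,\quad L=\Big\lfloor\frac{\log m}{4\log b}\Big\rfloor,\quad\delta=(15c_\alpha\ell^{-j})^{1/4}.$$

Split the indices into residue classes modulo $\ell$, and cut each class into groups of $b^L$ successive members. At most $\ell b^L\le m^{3/4}$ indices are left over. Apply Proposition 1 to each group, with the map $\Phi$ of Proposition 2. The left side of (5) is then at most

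$$m^{-1/4}+CL(b^{-1/4}+\delta^2)+Cd^{-\gamma/2}+2e^{Cd}(2\delta)^L.$$

The first two terms are $O((\log m)^{-\gamma})$. Since $2\delta\le m^{-j/9}$,

$$(2\delta)^L\le\exp(-c\log^2m/\log\log m).$$

Taking $d=c'\log^2m/\log\log m$ with $c'$ small proves (5).

For the excess risk, let $U$ be the supremum in (5) and put $\eta=\|L_{K,D}^{r-1/2}-L_K^{r-1/2}\|$. Each of the sets $\mathcal F_r$ and $\mathcal F_{r,D}$ lies within uniform distance $\eta$ of the other. Therefore

$$\mathcal E(\hat f_D)-\mathcal E(f^*)\le2U+C\eta.$$

If $r=1/2$, then $\eta=0$. Otherwise, the standard inequality for powers of positive contractions gives $\eta\le C\|L_{K,D}-L_K\|_{HS}^{\min(1,r-1/2)}$. By Lemma 1,

$$E\|L_{K,D}-L_K\|_{HS}^2\le\frac Cm\Big(1+\sum_{l<m}\alpha_l\Big).$$

Thus $E\eta=O(m^{-c})$, which completes the proof. □

**Proof of Theorem 2.** Let $\hat W(\omega)=\int W(z)\cos(\omega z)\,dz$. Suppose that $W^{(a-1)}$ has jumps $\beta_l$ at the points $t_l$. Integration by parts and the Riemann–Lebesgue lemma give

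$$\omega^a|\hat W(\omega)|=\Big|\sum_l\beta_le^{-\mathrm i\omega t_l}\Big|+o(1).$$

The mean square of this sum over $[\Omega,2\Omega]$ tends to $\sum_l\beta_l^2>0$. So, for every large $\Omega$, some $\omega\in[\Omega,2\Omega]$ satisfies

$$|\hat W(\omega)|\ge c\Omega^{-a}.\tag{17}$$

Set

$$n=N(m)+1,\qquad d=n+1,\qquad p_0=d^{1-1/s},\qquad\Omega=5d^{1+(2r-1)/(2s)}.$$

Choose $\omega$ as in (17), and choose $M'\in[h+1,h+2]$ with $\omega M'\in\pi\mathbb Z$.

*The sequences.* For $u\in\mathbb F_2^n$, put

$$x(u)=d^{-1/2}\big(1,(-1)^{u_1},\dots,(-1)^{u_n}\big).$$

Take $(u_t)$ from Proposition 3 and, independently, i.i.d. Bernoulli$(p_0)$ variables $\epsilon_t$. Let $x_t=\epsilon_tx(u_t)$. For a parameter $w\in\mathbb F_2^n$, draw the outputs conditionally independently, with density

$$\frac1{2M'}\Big(1+\epsilon_t\operatorname{sign}(\hat W(\omega))(-1)^{w\cdot u_t}\cos\omega y\Big),\qquad|y|\le M'.$$

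The resulting sequence is stationary, has $\alpha_\ell\le\ell^{-j}$, and satisfies Assumption 3. Moreover, $L_K=\mu I$ with $\mu=p_0/d=d^{-1/s}$. Hence $\mathcal N(\lambda)\le d(\mu/\lambda)^s=\lambda^{-s}$, which is Assumption 1.

*The targets.* Regard $w$ as a $0$–$1$ vector, and let $c_w\in\{0,1,2,3\}$ be its weight modulo $4$. Define

$$f_w(x)=\langle\theta_w,x\rangle,\qquad\theta_w=\frac{\pi\sqrt d}{2\omega}(c_w,-w_1,\dots,-w_n).$$

Then $\|\theta_w\|\le5d/\omega\le\mu^{r-1/2}$, so $f_w\in\mathcal F_r$ and $|f_w|\le1$. Also $\cos(\omega f_w(x(u)))=(-1)^{w\cdot u}$.

For any prediction $v\in\mathbb R$, extending a nonnegative integrand from $[-M',M']$ to $\mathbb R$ gives

$$E[W(y-v)\mid x=x(u)]\le\frac{\hat W(0)+|\hat W(\omega)|(-1)^{w\cdot u}\cos\omega v}{2M'},$$

with equality for $|v|\le1$. Thus $f_w(x(u))$ is an optimal prediction. At $x=0$ the output is uniform, and $f_w(0)=0$ is optimal. So Assumption 2 holds with $f^*=f_w$, and every measurable $f$ satisfies

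$$\mathcal E(f)-\mathcal E(f_w)\ge\frac{p_0|\hat W(\omega)|}{2M'}\,2^{-n}\sum_u\Big[1-(-1)^{w\cdot u}\cos\omega f(x(u))\Big].\tag{18}$$

*The lower bound.* Draw $w$ uniformly, independently of the inputs. Condition on $u_1,\dots,u_m$, on the bits $w\cdot u_t$ for $t\le m$, on the sample, and on the randomness of the estimator. For $u$ outside the span of $u_1,\dots,u_m$, the bit $w\cdot u$ is still fair. The corresponding bracket in (18), with $f=\tilde f$, then has conditional mean one.

All brackets are nonnegative. With probability at least $1-2/m$, at least half of all $u$ lie outside the span. Hence the excess risk, averaged over $w$, is at least

$$cp_0\Omega^{-a}\ge cd^{-\gamma/2}\ge c(\log m)^{-\gamma}.\qquad\square$$

**Proof of Theorem 3.** By (8), both $V$ and $V'$ are Lipschitz, $zV'(z)$ is bounded, and $\int V''=0$. The even integrable function $V''$ is not identically zero. We can therefore fix $\omega>0$ with $A:=\int V''(z)\cos(\omega z)\,dz\ne0$.

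*An expansion.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For $\chi=\pm1$, put

$$F(v)=\int[V(y-v)-V(y)]\,\varphi_\sigma(y)(1+\chi\sin\omega y)\,dy.$$

We claim that, for $\sigma\ge1$ and $v^2\le\sigma$,

$$F(v)=-\chi A\omega^{-2}\varphi_\sigma(0)\sin\omega v+O\big((1+v^2)\sigma^{-2}\big).\tag{19}$$

Indeed,

$$\int|V''(z)|\,|\varphi_\sigma(z+v)-\varphi_\sigma(0)|\,dz\le\frac C\sigma\int\frac{\min\{1,(z+v)^2/\sigma^2\}}{1+z^2}\,dz\le\frac C{\sigma^2}.$$

Hence $F''(v)=\chi A\varphi_\sigma(0)\sin\omega v+O(\sigma^{-2})$. Symmetry and an integration by parts give

$$F'(0)=-\frac\chi\omega\int(V''\varphi_\sigma+V'\varphi_\sigma')\cos\omega y\,dy=-\frac{\chi A\varphi_\sigma(0)}\omega+O(\sigma^{-2}).$$

Since $F(0)=0$, integrating twice proves (19).

*The model.* For $i\ge1$, put

$$n_i=N(2^i)+i^2,\qquad d_i=n_i+1\asymp i^2,\qquad\sigma_i=d_i^3,\qquad p_i=c\,i^{-6q-2},$$

where $c$ makes $\sum_{i\ge1}p_i=1/2$. Let $p_0=1/2$. In the Hilbert space $\mathbb Re_0\oplus\bigoplus_i\mathbb R^{d_i}$, place the points

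$$x^{(i)}(u)=d_i^{-1/2-1/s}\big(1,(-1)^{u_1},\dots,(-1)^{u_{n_i}}\big),\qquad u\in\mathbb F_2^{n_i},$$

in the $i$-th block. Together with $0$ and $e_0$, they form a compact set $\mathcal X$. Use the linear kernel, and put $f^*=\langle e_0,\cdot\rangle$.

For each $i$, take a sequence $(u_t^i,b_t^i)$ in $\mathbb F_2^{n_i}\times\mathbb F_2$ from Proposition 3, with $2^i$ in place of $m$. Take i.i.d. labels $I_t$ with law $(p_i)_{i\ge0}$. All these sequences are independent. Generate the outputs conditionally independently, as follows.

- If $I_t=0$, set $x_t=e_0$ and draw $y_t\sim N(1,1)$.
- If $I_t=i\ge1$, set $x_t=x^{(i)}(u_t^i)$ and draw $y_t$ with density $\varphi_{\sigma_i}(y)(1+(-1)^{b_t^i}\sin\omega y)$.

This sequence is stationary, and $\alpha_\ell\le\sum_i2^{-i}\ell^{-j}=\ell^{-j}$. The bit $b_t^i$ is fair and independent of $u_t^i$. So in the $i$-th block the output is $N(0,\sigma_i^2)$ given the input. We have $E|\varepsilon|^q<\infty$, because $\sum_ip_i\sigma_i^q<\infty$.

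The eigenvalues of $L_K$ are $1/2$, with eigenfunction $f^*$, and $\mu_i=p_id_i^{-1-2/s}$, with multiplicity $d_i$. Thus $\mathcal N(\lambda)\le\lambda^{-s}(1+\sum_id_i^{-1})\le3\lambda^{-s}$.

*(a)* Let $2^{i-1}<m\le2^i$. The spanning vectors of the $i$-th sequence have linearly independent projections on $\mathbb F_2^{n_i}$ with probability at least $1-2^{-i^2}$. Hence, with probability tending to one, some $w$ satisfies $b_t^i=w\cdot u_t^i$ for all $t\le m$. With $c_w$ as above, define $\theta$ in the $i$-th block by

$$\langle\theta,x^{(i)}(u)\rangle=\operatorname{sign}(A)\frac\pi{2\omega}\Big(1+c_w-\sum_pw_p(-1)^{u_p}\Big).$$

These values are $O(d_i)$, and $\|\theta\|^2\le Cd_i^{2+2/s}$. Moreover,

$$\sin\big(\omega\langle\theta,x^{(i)}(u)\rangle\big)=\operatorname{sign}(A)(-1)^{w\cdot u}.$$

Given the binary sequences, the variables

$$\mathbf 1_{\{I_t=i\}}[V(y_t-\langle\theta,x_t\rangle)-V(y_t)],\qquad t\le m,$$

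are independent and bounded by $Cd_i$. By (19), for large $i$ their means are at most $-2\kappa$, where $\kappa=cp_i/\sigma_i$. Both $d_i$ and $1/\kappa$ are bounded by powers of $\log m$. By Chebyshev's inequality, their average is at most $-\kappa$ with probability tending to one.

The objective in (3) is a sum of separate objectives, one for each block. Put $\lambda_m=c\kappa d_i^{-2-2/s}$, with $c$ so small that $\lambda_m\|\theta\|^2\le\kappa/2$.

If $\lambda\le\lambda_m$, then $\theta$ improves on $0$ in the $i$-th objective by at least $\kappa/2$. So does the $i$-th block $\hat\theta$ of $f_{D,\lambda}$. Since $V$ is Lipschitz, $\|\hat\theta\|\ge c\kappa$. Therefore $\|f_{D,\lambda}-f^*\|_\rho\ge c\kappa\sqrt{\mu_i}$.

If $\lambda>\lambda_m$, the first-order condition for $\hat v=f_{D,\lambda}(e_0)$ gives

$$2\lambda|\hat v|\le C|\hat v-1|+\Big|\frac1m\sum_{t\le m,\ I_t=0}V'(y_t-1)\Big|.$$

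The last term does not depend on $\lambda$ and is $O_P(m^{-1/2})$. Either $|\hat v-1|\ge1/2$ or $\hat v\ge1/2$. In both cases $|\hat v-1|\ge c\lambda_m$, simultaneously for all such $\lambda$, with probability tending to one.

Both $\kappa\sqrt{\mu_i}$ and $\lambda_m$ are at least $(\log m)^{-C}$, which proves (a).

*(b)* Inequality (7) also holds for the square loss. Here $f_\lambda=f^*/(1+2\lambda)$, so $\|f_\lambda-f^*\|_K\le2\lambda$. Lemma 1 with $u=4$ shows that the right side of (7) is $O_P(m^{-c})$. Take $\lambda=m^{-c/2}$.

*(c)* For $\varepsilon\sim N(0,\sigma^2)$, the even function $v\mapsto EV(\varepsilon-v)$ has derivative

$$\int_0^\infty V'(z)[\varphi_\sigma(z-v)-\varphi_\sigma(z+v)]\,dz.$$

This expression is positive for $v>0$ and has a positive derivative at $0$. So $f^*$ minimizes the risk at every input, and

$$\mathcal E(f)-\mathcal E(f^*)\ge c\min\{1,(f(e_0)-1)^2\}.$$

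Take $\lambda=m^{-j/(6j+3)}$. Comparison with $f=0$ gives $\|f_{D,\lambda}\|_K\le C/\lambda$. Comparison with $f^*$ and Lemma 2 then give

$$\mathcal E(f_{D,\lambda})-\mathcal E(f^*)+\lambda(\|f_{D,\lambda}\|_K^2-1)\le O_P(\lambda^2).$$

It follows that $|f_{D,\lambda}(e_0)-1|=O_P(\lambda^{1/2})$ and $\|f_{D,\lambda}\|_K^2\le1+O_P(\lambda)$. Therefore

$$\|f_{D,\lambda}-f^*\|_\rho^2\le\|f_{D,\lambda}\|_K^2+1-2f_{D,\lambda}(e_0)=O_P(\lambda^{1/2}).\qquad\square$$

## 4. Examples

The table gives the exponent in Corollary 1 for the three rejecting losses of Section 1. The pair $(r,s)=(1/2,1)$ corresponds to the unit ball with no capacity restriction. The pair $(1,1/2)$ is the one used in the experiments of [1].

| Loss | Order $a$ | $\gamma$ | $(r,s)=(1/2,1)$ | $(r,s)=(1,1/2)$ |
|---|---|---|---|---|
| Truncated square | 2 | $2+4r/s$ | 4 | 10 |
| Andrews | 3 | $4+(6r-1)/s$ | 6 | 14 |
| Tukey | 4 | $6+(8r-2)/s$ | 8 | 18 |

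For example, consider Tukey's loss over the unit ball, under Assumptions 2 and 3. With polynomial α-mixing, the worst-case sample size needed for excess risk $\epsilon$ is $\exp(\epsilon^{-1/8+o(1)})$. With $\phi_\ell=O(\ell^{-j})$, a sample of size $O(\epsilon^{-2-1/j})$ suffices.

## 5. Conclusions

Once the robustification parameter is fixed, α-mixing and ϕ-mixing lead to different learning rates. Strong mixing controls averages in Hilbert space, which is enough for convex losses. A piecewise smooth rejecting loss depends on infinitely many moments of the data. Under polynomial α-mixing and Assumptions 1–3, its minimax excess risk is logarithmic, with the exponent (4).

The results have three limits. First, the bounds in Corollary 1 differ by a power of $\log\log m$. Second, the minimax result concerns the excess robust risk, and its hard instances have multimodal conditional densities. It does not cover the Cauchy and correntropy losses, which have no finite rejection point. Third, Theorem 3 covers those two losses and the $L^2$ error, but only for the global minimizer of (3) on a single machine. Whether averaging over machines or local optimization avoids that failure remains open.
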